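\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Di}{\mathcal{D}_{\iota}}
\newcommand{\oD}{\overline{D}_n}
\newcommand{\oA}{\overline{A}_n}
\newcommand{\op}{o_{\P}(1)}
\newcommand{\Op}{O_{\P}(1)}
\newcommand{\D}{\,\mathrm{d}}

\begin{document}

\title{Break Detection in Predictive CoVaR Regressions\\ With Arbitrary Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Many predictors of systemic risk are so persistent that a unit root cannot be ruled out. The existing break test for predictive CoVaR regressions, due to \citet{Hoga}, covers only stationary and near-stationary predictors. We construct a score process whose null limit is standard Brownian motion for every predetermined sequence of predictors, without moment, dependence or density conditions. The resulting test controls size uniformly over the entire null hypothesis. For stationary and near-stationary predictors it retains the local power of Hoga's test, at the cost of an arbitrarily small part of the significance level. It detects breaks at the optimal rate also for local-to-unity and mixed-persistence predictors. For the slope of a unit root predictor, this rate is $n^{-1}$. Finally, we prove that conservativeness at a unit root is unavoidable: if feedback from the errors to the predictor is unrestricted, a valid test that is asymptotically exact there has no power beyond its size at this rate.
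\end{abstract}

\section{Motivation}

The CoVaR of \citet{AB16} measures the risk of one financial position when another is in distress. It is commonly forecast by regressing on lagged volatility, interest rates or spreads. Such forecasts are credible only if the regression coefficients are stable, so a test for structural breaks is needed. The difficulty is that the predictors are highly persistent, and their exact degree of persistence is unknown.

\citet{Hoga} gives the first break test for CoVaR regressions. His Theorem~1 shows that subsample estimators converge to increments of a Brownian motion when the predictors follow an autoregression with matrix $I+n^{-\kappa}C$ and $0\leq\kappa<1$. The self-normalization of \citet{SZ10} then gives a pivotal statistic. He leaves open the case $\kappa=1$, where the estimators are not asymptotically Gaussian \citep{Lee16}. He also points out that IVX instruments, the usual remedy, would slow the rate of convergence.

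For quantile regressions, \citet{Qu08} develops break tests with stationary regressors. \citet{Kat23} studies IVX-based tests with local-to-unity regressors, assuming a joint invariance principle for the scores and the predictor innovations. For mean regressions, \citet{Gea18} treat strongly persistent predictors by a bootstrap, and \citet{AV22} treat fractionally integrated systems. All of these tests rest on a model for the predictors, and none covers the CoVaR.

This paper settles the case $\kappa=1$ with a test whose validity needs no such model. Our first contribution is a Brownian limit for a score process that holds under the null hypothesis alone (Theorem~\ref{thm:main}). The predictors may be integrated, explosive or heavy-tailed, and they may react to past errors in any way. Second, we show that this robustness costs almost nothing in Hoga's setting, where our statistic is asymptotically at least as large as his and has the same reference distribution (Corollary~\ref{cor:equiv}). Third, the test detects breaks at the rate of the uninstrumented estimators for all $\kappa\in[0,1]$, and this rate is optimal (Theorem~\ref{thm:power}). Fourth, we show that the literal extension of Hoga's limit theory to $\kappa=1$ is impossible for any estimator (Theorem~\ref{thm:imp}). Our test is conservative at a unit root, and so is every valid test that has power at the optimal rate.

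The construction combines several known ideas. Exact inference from residual signs appears in \citet{CD97}, who allow for feedback, and in \citet{CHJ09}. We eliminate the unknown coefficients by optimizing over a confidence set, as in \citet{BB94}. \citet{Fry24} also minimizes over regression coefficients to obtain change point tests. Predictable weights that stabilize a martingale's variance are used by \citet{LS83} and \citet{YKZ23}, and completing that variance to a fixed value is a classical proof device \citep[e.g.,][]{Bol82}. Our weights do this block by block and without external randomization. They stabilize the whole variance path for any predictors, yet leave stationary and near-stationary predictors asymptotically unchanged up to a linear map.

Section~\ref{sec:prelim} introduces the model and the test. Section~\ref{sec:main} states the results, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:ass} lists the conditions on the errors used for the power analysis. Appendices~\ref{app:main}--\ref{app:ar} contain the proofs.

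\section{Preliminaries}\label{sec:prelim}

\subsection{CoVaR Regressions With Time-Varying Coefficients}

Let $Y_t$ be the distress variable, $Z_t$ the variable of interest, and $X_t=(1,x_t')'\in\R^p$, $p=k+1$, the predictors. They are adapted to a filtration $(\mathcal F_t)$, and their joint law may depend on the sample size $n$. We write $\P_{t-1}$ and $\E_{t-1}$ for conditioning on $\mathcal F_{t-1}$. For fixed $\alpha,\beta\in(0,1)$ and $t=1,\ldots,n$, the model is
\begin{align}
Y_t&=X_{t-1}'a_{0,t}+\epsilon_t, & \P_{t-1}\{\epsilon_t\leq0\}&=\alpha,\label{eq:Y}\\
Z_t&=X_{t-1}'b_{0,t}+\delta_t, & \P_{t-1}\{\delta_t\leq0\mid\epsilon_t>0\}&=\beta,\label{eq:Z}
\end{align}
with non-random coefficients $\gamma_{0,t}=(a_{0,t}',b_{0,t}')'$. For continuously distributed errors, $X_{t-1}'a_{0,t}$ is a conditional $\alpha$-quantile of $Y_t$ and $X_{t-1}'b_{0,t}$ is the CoVaR. We test
\[
\mathcal H_0\colon\quad \gamma_{0,1}=\ldots=\gamma_{0,n}=\gamma_0\quad\text{for some }\gamma_0\in\R^{2p}.
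\]
Let $\mathcal P_n$ be the set of \emph{all} laws satisfying \eqref{eq:Y}, \eqref{eq:Z} and $\mathcal H_0$.

\subsection{Subsample Estimators and Self-Normalization}

Fix $\iota\in(0,1/2)$ and put $\Di=\{(r,s)\in[0,1]^2\colon s-r\geq\iota\}$. The symbol $\sum_{(r,s]}$ denotes summation over $\lfloor nr\rfloor<t\leq\lfloor ns\rfloor$. With $\rho_\alpha(u)=u(\alpha-\1_{\{u\leq0\}})$, let $\widehat a_n(r,s)$ and $\widehat b_n(r,s)$ be measurable minimizers of
\[
\sum_{(r,s]}\rho_\alpha(Y_t-X_{t-1}'a)\qquad\text{and}\qquad
\sum_{(r,s]}\1_{\{Y_t>X_{t-1}'\widehat a_n(r,s)\}}\rho_\beta(Z_t-X_{t-1}'b),
\]
and stack them in $\widehat\gamma_n(r,s)$. For a vector-valued function $G$ on $\Di$, define
\begin{align*}
\U(G)&=\sup_{s\in[\iota,1-\iota]}s^2(1-s)^2\,[G(0,s)-G(s,1)]'\mathcal N_G^{-1}(s)[G(0,s)-G(s,1)],\\
\mathcal N_G(s)&=\int_\iota^s r^2[G(0,r)-G(0,s)]^{\otimes2}\D r+\int_s^{1-\iota}(1-r)^2[G(r,1)-G(s,1)]^{\otimes2}\D r,
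\end{align*}
where $v^{\otimes2}=vv'$. We set $\U(G)=\infty$ if some $\mathcal N_G(s)$ is singular. Hoga's statistic is $\U_n=\U(\widehat\gamma_n)$. Note that
\begin{equation}\label{eq:inv}
\U(HG+v)=\U(G)\quad\text{for every invertible matrix $H$ and vector $v$.}
\end{equation}
For a path $w$ on $[0,1]$, put $\partial w(r,s)=[w(s)-w(r)]/(s-r)$. Hoga's null limit is $\U_\infty=\U(\partial W)$, where $W$ is a $2p$-variate standard Brownian motion. His Table~1 lists its quantiles.

\subsection{The Test Statistic}\label{sec:test}

Let $\sigma_1^2=\alpha(1-\alpha)$ and $\sigma_2^2=(1-\alpha)\beta(1-\beta)$. For $\gamma=(a',b')'$, the standardized hits are
\[
h_t(\gamma)=\begin{pmatrix}h_{1t}(\gamma)\\ h_{2t}(\gamma)\end{pmatrix}
=\begin{pmatrix}\sigma_1^{-1}\big(\alpha-\1_{\{Y_t\leq X_{t-1}'a\}}\big)\\[2pt]
\sigma_2^{-1}\1_{\{Y_t>X_{t-1}'a\}}\big(\beta-\1_{\{Z_t\leq X_{t-1}'b\}}\big)\end{pmatrix}.
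\]

We first define weights for the hits. Choose integers $N=N_n\to\infty$ with $n/N\to\infty$. The choice $N=\lceil\log n\rceil$ suits all the autoregressive predictors considered below. Split the sample into blocks $\mathcal I_j=\{\lfloor (j-1)n/N\rfloor+1,\ldots,\lfloor jn/N\rfloor\}$ of lengths $m_j$. Put $\ell=\lfloor\sqrt{n/N}\rfloor$, and take $n$ so large that $p\ell<\min_jm_j$. In block $j$, construct $q_t\in\R^p$ in three steps.
\begin{enumerate}
\item Let $L_j$ be the lower Cholesky factor of the average of $X_{t-1}X_{t-1}'$ over all earlier blocks. Put $\widetilde X_t=L_j^{-1}X_{t-1}$. If $j=1$ or the average is singular, put $\widetilde X_t=0$.
\item At all but the last $p\ell$ dates of the block, set $q_t=\widetilde X_t$ if $\sum_{i\in\mathcal I_j,\,i\leq t}\widetilde X_i\widetilde X_i'\leq m_jI_p$ in the Loewner order. Otherwise set $q_t=0$.
\item Let $Q_j\geq0$ be $m_jI_p$ minus the sum of $q_tq_t'$ over the dates in step~2. At the last $p\ell$ dates, let $q_t$ run $\ell$ times through the $p$ columns of $(Q_j/\ell)^{1/2}$.
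\end{enumerate}
Then $q_t$ is $\mathcal F_{t-1}$-measurable, and for every realization of the data
\begin{equation}\label{eq:exact}
\sum_{t\in\mathcal I_j}q_tq_t'=m_jI_p,\qquad j=1,\ldots,N.
\end{equation}
Our score process is
\[
S_n(s;\gamma)=n^{-1/2}\sum_{(0,s]}h_t(\gamma)\otimes q_t,\qquad s\in[0,1].
\]

Next we define a confidence set for $\gamma_0$. Fix a small $\eta\in(0,1)$. For $j\geq1$, let $\tau_j=\lfloor2^{-j}n\rfloor$ and $\Xi_j=\sum_{t\leq\tau_j}X_{t-1}X_{t-1}'$. For $i=1,2$ and $\tau_j\leq t\leq n$, put
\[
M_{ijt}(\gamma)=\sum_{l=\tau_j+1}^th_{il}(\gamma)X_{l-1},\qquad
V_{ijt}(\gamma)=\Xi_j+\sum_{l=\tau_j+1}^t\frac{2+h_{il}^2(\gamma)}{3}X_{l-1}X_{l-1}'.
\]
Let $\Gamma_n$ be the set of all $\gamma$ such that
\begin{equation}\label{eq:screen}
M_{ijt}'(\gamma)V_{ijt}^{-1}(\gamma)M_{ijt}(\gamma)\leq\log\frac{\det V_{ijt}(\gamma)}{\det\Xi_j}+2\log\frac{2^{j+1}}{\eta}
\end{equation}
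for all $(i,j,t)$ with invertible $\Xi_j$. We reject $\mathcal H_0$ for large values of
\[
\mathcal T_n=\inf_{\gamma\in\Gamma_n}\U\big(\partial S_n(\cdot\,;\gamma)\big),\qquad\inf\emptyset=\infty.
\]

\begin{rem}[Computation]
The parameter $\gamma$ enters only through the hits. These are constant on the faces of two arrangements of $n$ hyperplanes in $\R^p$. Hence $\mathcal T_n$ is measurable and is a minimum over $O(n^{2p})$ patterns. It is more costly to compute than $\U_n$, but it requires no estimate of a density or of a persistence parameter.
\end{rem}

\section{Main Results}\label{sec:main}

\subsection{Assumptions on the Predictors}

The validity of our test needs no assumption. The following two conditions are used only to study power and to compare $\mathcal T_n$ with $\U_n$.

\begin{assumption}[Regular predictors]\label{ass:reg}
There are non-random positive definite matrices $D_n$ such that $X_{nt}=\sqrt nD_n^{-1}X_{t-1}$ satisfies
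\[
n^{-1}\sum_{t=1}^n\|X_{nt}\|^2=\Op,\qquad n^{-1/2}\max_{t\leq n}\|X_{nt}\|=\op,\qquad
\Big(n^{-1}\sum_{(r,s]}X_{nt}X_{nt}'\Big)^{-1}=\Op,
\]
the last for all fixed $0\leq r<s\leq1$.
\end{assumption}

We write $\oD=I_2\otimes D_n$. Let $\mathcal I_j(\lambda)$ consist of the first $\lfloor\lambda m_j\rfloor$ dates of $\mathcal I_j$.

\begin{assumption}[Stable predictors]\label{ass:stab}
There are non-random matrices $\Omega_n$, with eigenvalues bounded away from zero and infinity, such that for every $\lambda\in(0,1]$,
\[
\frac1N\sum_{j=1}^N\Big\|\frac1{m_j}\sum_{t\in\mathcal I_j(\lambda)}X_{nt}X_{nt}'-\lambda\Omega_n\Big\|=\op.
\]
\end{assumption}

Both assumptions hold for stationary ergodic predictors with a finite, nonsingular second moment matrix. Assumption~\ref{ass:reg} also holds if $X_{n,\lfloor ns\rfloor+1}$ converges weakly in Skorohod space to a process whose coordinates are almost surely linearly independent on every interval. This covers nonstationary fractional processes and polynomial trends. Assumption~\ref{ass:reg} is preserved by invertible linear maps, so cointegration is allowed.

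The main example is the autoregression
\begin{equation}\label{eq:ar}
x_t=\mu+\xi_t,\qquad\xi_t=R_n\xi_{t-1}+u_t,\qquad u_t=\sum_{l\geq0}F_l\vartheta_{t-l}.
\end{equation}
Here $F_0=I_k$, $\sum_l\|F_l\|<\infty$, and $\sum_lF_l$ is invertible. The $\vartheta_t$, $t\in\mathbb Z$, are martingale differences in their own filtration. They have a constant positive definite conditional covariance matrix and uniformly integrable $\|\vartheta_t\|^2$.

\begin{prop}\label{prop:ar}
In \eqref{eq:ar}, let $R_n$ be block diagonal with blocks $R_{ni}=I+n^{-\kappa_i}C_{ni}$, where $C_{ni}\to C_i$ and $0\leq\kappa_1<\ldots<\kappa_d\leq1$. If $\kappa_i=0$, let $R_{ni}$ be fixed with spectral radius below one. If $0<\kappa_i<1$, let the eigenvalues of $C_i$ have negative real parts. Let block $i$ of $\xi_0$ be $O_{\P}(n^{\kappa_i/2})$. Then Assumption~\ref{ass:reg} holds with
\[
D_n=\operatorname{diag}\big(n^{1/2},\,n^{(1+\kappa_1)/2}I,\ldots,\,n^{(1+\kappa_d)/2}I\big).
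\]
If $\kappa_d<1$ and $N=o(n^{1-\kappa_d})$, then Assumption~\ref{ass:stab} holds as well.
\end{prop}
\begin{proof}See Appendix~\ref{app:ar}.\end{proof}

Hoga's predictors belong to the case $d=1$, $\kappa_1<1$. Appendix~\ref{app:ass} states a smoothness condition on the errors (Assumption~\ref{ass:err}) and a stability condition on their densities (Assumption~\ref{ass:lin}), and derives both from Hoga's conditions. Thus, with $N=\lceil\log n\rceil$, his assumptions imply all four of ours.

\subsection{A Change Point Test for Arbitrary Predictors}

\begin{thm}\label{thm:main}
Under every sequence of laws $\P_n\in\mathcal P_n$, as $n\to\infty$,
\[
S_n(\cdot\,;\gamma_0)\overset{d}{\longrightarrow}W\qquad\text{in }D([0,1],\R^{2p}).
\]
Moreover, $\P\{\gamma_0\in\Gamma_n\}\geq1-\eta$ for every $n$ and every $\P\in\mathcal P_n$.
\end{thm}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

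\begin{cor}\label{cor:size}
For every critical value $z$,
\[
\limsup_{n\to\infty}\,\sup_{\P\in\mathcal P_n}\P\{\mathcal T_n>z\}\leq\P\{\U_\infty\geq z\}+\eta.
\]
\end{cor}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

A test of asymptotic level $\nu>\eta$ is therefore obtained by using Hoga's critical value for level $\nu-\eta$. The constant $\eta$ may be as small as desired, and it enters \eqref{eq:screen} only through its logarithm. Since the bound is uniform over $\mathcal P_n$, it also covers sequences that drift between persistence classes, breaks in the predictors, and any form of conditional heteroskedasticity.

\begin{rem}[Quantile regressions]
Deleting $Z_t$, $b$ and $h_{2t}$ gives a break test for the predictive quantile regression \eqref{eq:Y}. All results and proofs carry over, with $W$ of dimension $p$.
\end{rem}

\subsection{Power Analysis}

Consider the local alternatives
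\[
\mathcal H_1\colon\quad\gamma_{0,t}=\gamma_0+\oD^{-1}c_t,\qquad\sup_{n,t}\|c_t\|<\infty,
\]
where the non-random $c_t$ may depend on $n$. The null is the case $c_t=0$. Let $e_t=h_t(\gamma_{0,t})$, and let $B_t$ be the $2\times2$ matrix of conditional densities in \eqref{eq:B} below. Put
\begin{gather*}
W_n(r,s)=n^{-1/2}\sum_{(r,s]}e_t\otimes X_{nt},\qquad
J_n(r,s)=n^{-1}\sum_{(r,s]}B_t\otimes X_{nt}X_{nt}',\\
\Delta_n(r,s)=n^{-1}\sum_{(r,s]}(B_t\otimes X_{nt}X_{nt}')c_t.
\end{gather*}

\begin{thm}\label{thm:exp}
Suppose that $\mathcal H_1$ and Assumptions~\ref{ass:reg} and \ref{ass:err} hold.
\begin{enumerate}
\item[(i)] We have $\sup_{\gamma\in\Gamma_n}\|\oD(\gamma-\gamma_0)\|=\Op$. Uniformly on $\Di$,
\[
\oD[\widehat\gamma_n(r,s)-\gamma_0]=J_n^{-1}(r,s)[W_n(r,s)+\Delta_n(r,s)]+\op=\Op.
\]
\item[(ii)] Let Assumptions~\ref{ass:stab} and \ref{ass:lin} hold as well. Then there are matrices $H_n$, with $H_n=\Op$ and $H_n^{-1}=\Op$, such that for every $R>0$,
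\[
\sup_{\|\oD(\gamma-\gamma_0)\|\leq R}\ \sup_{(r,s)\in\Di}
\Big\|\frac{S_n(s;\gamma)-S_n(r;\gamma)}{s-r}-H_n\oD[\widehat\gamma_n(r,s)-\gamma]\Big\|=\op.
\]
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{app:power}.\end{proof}

Part (i) includes $\kappa=1$, where $J_n$ remains random in the limit. Part (ii) contains Theorems~1 and 2 of \citet{Hoga}. Indeed, if $c_t=c(t/n)$ for a step function $c$, its proof gives
\[
(s-r)\oD[\widehat\gamma_n(r,s)-\gamma_0]=H_n^{-1}[S_n^0(s)-S_n^0(r)]+\int_r^sc(x)\D x+\op
\]
with a process $S_n^0\overset{d}{\to}W$. Under Hoga's assumptions, $H_n$ has a constant probability limit.

\begin{cor}\label{cor:equiv}
Under $\mathcal H_1$ and Assumptions~\ref{ass:reg}--\ref{ass:lin}, for every $\varepsilon>0$,
\[
\P\{\Gamma_n\neq\emptyset,\ |\mathcal T_n-\U_n|>\varepsilon\}\to0,\qquad\text{and hence}\qquad\P\{\mathcal T_n<\U_n-\varepsilon\}\to0.
\]
\end{cor}
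\begin{proof}See Appendix~\ref{app:power}.\end{proof}

So wherever Hoga's theory applies, our level-$\nu$ test has at least the local power of his test at level $\nu-\eta$. The next result does not require stability. It allows any number of breaks, of local or fixed size.

\begin{thm}\label{thm:power}
Suppose that Assumptions~\ref{ass:reg} and \ref{ass:err} hold.
\begin{enumerate}
\item[(i)] Let $(r_1,s_1]$ and $(r_2,s_2]$ be fixed nonempty subintervals of $(0,1]$. Suppose that $\gamma_{0,t}=\gamma_n^{(i)}$ whenever $t/n\in(r_i,s_i]$, the other coefficients being arbitrary. If
\[
\|\oD(\gamma_n^{(1)}-\gamma_n^{(2)})\|\to\infty,
\]
then $\P\{\Gamma_n=\emptyset\}\to1$. In particular, $\P\{\mathcal T_n>z\}\to1$ for every $z$.
\item[(ii)] Let the errors be i.i.d.\ bivariate normal with identity covariance matrix, and independent of the predictors. Let the law of the predictors not depend on the coefficients. Then every test of asymptotic level $\nu<1$ has power asymptotically bounded away from one under $\mathcal H_1$.
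\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{app:power}.\end{proof}

By Proposition~\ref{prop:ar}, the detection boundary for a slope is thus $n^{-(1+\kappa)/2}$ for every $\kappa\in[0,1]$. It is attained simultaneously for predictors of different persistence, without knowledge of $\kappa$ and without a logarithmic loss. The test that rejects only when $\Gamma_n=\emptyset$ attains it too, and has level $\eta$ in every finite sample.

\subsection{Conservativeness at a Unit Root}

It remains to ask whether a different statistic could have a pivotal limit at $\kappa=1$ and keep the optimal rate. The answer is negative, even in a Gaussian model.

Let $k=1$ and $D_n=\operatorname{diag}(\sqrt n,n)$, and let $(\mathcal F_t)$ be generated by the observations. Let $\mathcal Q_n\subset\mathcal P_n$ consist of the null laws under which
\begin{enumerate}
\item[(a)] $x_0=0$ and the increments $x_t-x_{t-1}$ are i.i.d.\ $N(0,1)$;
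\item[(b)] given $\mathcal F_{t-1}$, the vector $(\epsilon_t+\Phi^{-1}(\alpha),\,\delta_t+\Phi^{-1}(\beta))'$ is $N(0,I_2)$.
\end{enumerate}
Here $\Phi$ is the standard normal distribution function. As in Hoga's framework, the marginal law of the predictor and the conditional law of the errors are restricted, but no joint model is imposed. For a step function $c\colon[0,1]\to\R^4$, let $\P_{n,c}$ be the law under which (a) and (b) hold, the errors are independent of the whole predictor path, and $\gamma_{0,t}=\oD^{-1}c(t/n)$. If $c$ is constant, then $\P_{n,c}\in\mathcal Q_n$.

\begin{thm}\label{thm:imp}
Let $\phi_n$ be possibly randomized tests with $\limsup_n\sup_{\P\in\mathcal Q_n}\E_{\P}[\phi_n]\leq\nu$. If $\E_{n,c}[\phi_n]\to\nu$ for every constant $c$, then $\E_{n,c}[\phi_n]\to\nu$ for every step function $c$.
\end{thm}
\begin{proof}See Appendix~\ref{app:imp}.\end{proof}

A valid test that exhausts its level at the exogenous random walk is therefore blind to all breaks of order $D_n^{-1}$. In particular, no subsample estimator can have both the nondegenerate Brownian limit of Hoga's Theorem~1 along all sequences in $\mathcal Q_n$ and the shifted limit of his Theorem~2 under $\P_{n,c}$. Applying $\U$ to it would contradict Theorem~\ref{thm:imp}. The theorem does not rule out exact tests in narrower models that specify how errors and predictors are linked, as in \citet{Gea18}.

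\section{Conclusion}\label{sec:concl}

Breaks in predictive CoVaR regressions can be tested without any model for the predictors. Doing so costs nothing in rate, and an arbitrarily small amount of level for stationary and near-stationary predictors. At a unit root it costs asymptotic exactness, and Theorem~\ref{thm:imp} shows that this cost cannot be avoided.

Our power results do not cover explosive predictors beyond the local-to-unity range, although the size result does. We have also not studied finite-sample power, the practical choice of $N$, or fast algorithms for $\mathcal T_n$.

\appendix
\numberwithin{equation}{section}
\section*{Appendix}

\subsection*{Notation}

Throughout, $K$ denotes a finite constant that may vary between occurrences, $\|\cdot\|$ is the spectral norm, and a supremum over the empty set is zero. We use two standard inequalities. By Lenglart's inequality, a locally square integrable martingale with $M_0=0$ and predictable variation $\langle M\rangle$ satisfies $\P\{\max_{t\leq n}|M_t|\geq x\}\leq y/x^2+\P\{\langle M\rangle_n\geq y\}$ for $x,y>0$. By Ville's inequality, a nonnegative supermartingale starting at one ever exceeds $x$ with probability at most $1/x$.

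\section{Assumptions on the Regression Errors}\label{app:ass}

For $y\in\R^2$, put $\psi_{1t}(y)=\1_{\{\epsilon_t>y_1\}}$ and $\psi_{2t}(y)=\1_{\{\epsilon_t>y_1,\,\delta_t>y_2\}}$. Both are nonincreasing in each coordinate of $y$. Define
\[
g_t(y)=\Big(\frac{\psi_{1t}(y)-(1-\alpha)}{\sigma_1},\ \frac{\psi_{2t}(y)-(1-\beta)\psi_{1t}(y)}{\sigma_2}\Big)'.
\]
Then $h_t(\gamma)=g_t\big(X_{t-1}'(a-a_{0,t}),\,X_{t-1}'(b-b_{0,t})\big)$ and $e_t=g_t(0)$.

\begin{assumption}[Smooth errors]\label{ass:err}
(i) There are $\mathcal F_{t-1}$-measurable $f_t,f_t^\dagger,f_t^*\in[0,K]$ such that, almost surely for all $y$,
\[
\big|\E_{t-1}[\psi_{1t}(y)-\psi_{1t}(0)]+f_ty_1\big|+\big|\E_{t-1}[\psi_{2t}(y)-\psi_{2t}(0)]+f_t^\dagger y_1+f_t^*y_2\big|\leq\omega(\|y\|)\|y\|.
\]
Here $\omega$ is non-random and nondecreasing with $\omega(0+)=0$. Neither $\omega$ nor $K$ depends on $n$ or $t$.

(ii) For fixed $r<s$, the inverses of $n^{-1}\sum_{(r,s]}f_tX_{nt}X_{nt}'$ and $n^{-1}\sum_{(r,s]}f_t^*X_{nt}X_{nt}'$ are $\Op$.
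\end{assumption}

Part (ii) follows from Assumption~\ref{ass:reg} if $f_t$ and $f_t^*$ are bounded away from zero. Part (i) gives $\E_{t-1}[g_t(y)]=-B_ty+o(\|y\|)$, where
\begin{equation}\label{eq:B}
B_t=\begin{pmatrix}f_t/\sigma_1&0\\ \{f_t^\dagger-(1-\beta)f_t\}/\sigma_2&f_t^*/\sigma_2\end{pmatrix}.
\end{equation}

\begin{assumption}[Stable densities]\label{ass:lin}
$\sup_{s\in[0,1]}\|J_n(0,s)-sJ_n(0,1)\|=\op$.
\end{assumption}

To compare with \citet{Hoga}, let $f$ be the conditional joint density of the errors. Take $f_t$ to be the conditional density of $\epsilon_t$ at zero, $f_t^\dagger=\int_0^\infty f(0,x)\D x$ and $f_t^*=\int_0^\infty f(x,0)\D x$. The Lipschitz conditions in his Assumptions~3 and 5 bound these quantities and give part (i) along the two axes. The remaining term is the probability of a rectangle, which is at most $K|y_1y_2|$ because $f$ is bounded. His Assumptions~4 and 6 give part (ii) and Assumption~\ref{ass:lin}. We do not use the lower bound on $f$ in his Assumption~5(ii).

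\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:size}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The $e_t$ are bounded, and \eqref{eq:Y}--\eqref{eq:Z} give $\E_{t-1}[e_t]=0$ and $\E_{t-1}[e_te_t']=I_2$. The off-diagonal entry vanishes because $e_{1t}e_{2t}=(\alpha/\sigma_1)e_{2t}$. Hence
\[
S_n^0(s)=n^{-1/2}\sum_{(0,s]}e_t\otimes q_t
\]
is a martingale with predictable covariance $I_2\otimes n^{-1}\sum_{(0,s]}q_tq_t'$. By \eqref{eq:exact}, this matrix is within $K/N$ of $sI_{2p}$, and the increments of $S_n^0$ are bounded by $K/\sqrt N$. A martingale array that satisfies the conditional Lindeberg condition, and whose predictable covariance converges to $sI$ for each $s$, converges to $W$ \citep[Theorem~VIII.3.33]{JS87}. So $S_n^0\overset{d}{\to}W$, whether or not $\mathcal H_0$ holds. Under $\mathcal H_0$, we have $S_n^0=S_n(\cdot\,;\gamma_0)$.

For the coverage we use the method of mixtures, as in \citet{APS11}, with the inequality
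\[
\exp(x-x^2/6)\leq1+x+x^2/3,\qquad x\in\R,
\]
of \citet{Del09}. It holds because $\log(1+x+x^2/3)-x+x^2/6$ vanishes at zero and has derivative $x^3/(9+9x+3x^2)$. Taking $x=e_{it}\lambda'X_{t-1}$ for $\lambda\in\R^p$ gives
\[
\E_{t-1}\exp\Big\{e_{it}\lambda'X_{t-1}-\frac{2+e_{it}^2}{6}(\lambda'X_{t-1})^2\Big\}\leq1.
\]
Fix $i$ and $j$, condition on $\mathcal F_{\tau_j}$, and suppose that $\Xi_j$ is invertible. Write $M_t=M_{ijt}(\gamma_0)$ and $V_t=V_{ijt}(\gamma_0)$. Then $\exp\{\lambda'M_t-\lambda'(V_t-\Xi_j)\lambda/2\}$, $t\geq\tau_j$, is a supermartingale starting at one. So is its integral over $\lambda\sim N(0,\Xi_j^{-1})$, which equals
\[
(\det\Xi_j/\det V_t)^{1/2}\exp\{M_t'V_t^{-1}M_t/2\}.
\]
By Ville's inequality, \eqref{eq:screen} fails at $\gamma_0$ for some $t$ with probability at most $2^{-j-1}\eta$. These bounds sum to $\eta$ over $i=1,2$ and $j\geq1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:size}]
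Let $w$ be a continuous path such that no $u'w$ with $u\neq0$ is affine on an interval. If $u'\mathcal N_{\partial w}(s)u=0$, then $u'w$ is affine on $[\iota,s]$ and on $[s,1-\iota]$. One of these intervals has positive length, so $u=0$. By continuity in $s$, the eigenvalues of $\mathcal N_{\partial w}(s)$ are bounded away from zero. Therefore $\U$ is continuous at $\partial w$ in the uniform norm.

Almost surely, this applies to $W$ plus any Lipschitz path, because the quadratic variation of the sum on every dyadic interval is a positive multiple of $I_{2p}$. Theorem~\ref{thm:main} now gives $\U(\partial S_n(\cdot\,;\gamma_0))\overset{d}{\to}\U_\infty$ along every sequence of null laws. Also,
\[
\P\{\mathcal T_n>z\}\leq\P\{\U(\partial S_n(\cdot\,;\gamma_0))\geq z\}+\P\{\gamma_0\notin\Gamma_n\}.
\]
Apply the portmanteau theorem along laws that come within $1/n$ of the supremum.
\end{proof}

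\section{Proofs of Theorems~\ref{thm:exp}--\ref{thm:power} and Corollary~\ref{cor:equiv}}\label{app:power}

We need four lemmas, which are proved in Appendix~\ref{app:lem}. For uniformly bounded non-random $c_t$ and $v=(v_1',v_2')'\in\R^{2p}$, define
\[
y_t(v)=n^{-1/2}(I_2\otimes X_{nt}')(v-c_t),\qquad
\Psi_n(r,s;v)=n^{-1/2}\sum_{(r,s]}g_t(y_t(v))\otimes X_{nt}.
\]
Under $\mathcal H_1$, we have $g_t(y_t(v))=h_t(\gamma_0+\oD^{-1}v)$. Put $\widehat v(r,s)=\oD[\widehat\gamma_n(r,s)-\gamma_0]$.

Split $\Psi_n=(\Psi_{1}',\Psi_{2}')'$, suppressing $n$, $r$ and $s$. Then $-\sigma_1\Psi_1(v_1)$ is a subgradient of the convex function $v_1\mapsto\sum_{(r,s]}\rho_\alpha(\epsilon_t-y_{1t}(v))$. For fixed $v_1$, the vector $-\sigma_2\Psi_2(v_1,v_2)$ is a subgradient of $v_2\mapsto\sum_{(r,s]}\1_{\{\epsilon_t>y_{1t}(v)\}}\rho_\beta(\delta_t-y_{2t}(v))$. Under $\mathcal H_1$, these are the two objective functions that define $\widehat v$.

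\begin{lem}\label{lem:lin}
Let Assumptions~\ref{ass:reg} and \ref{ass:err} hold. Let $w_t\in\R^p$ be $\mathcal F_{t-1}$-measurable with $n^{-1}\sum_t\|w_t\|^2=\Op$. Then, for every $R$, uniformly in $s\in[0,1]$ and $\|v\|\leq R$,
\[
n^{-1/2}\sum_{(0,s]}[g_t(y_t(v))-e_t]\otimes w_t=-n^{-1}\sum_{(0,s]}(B_t\otimes w_tX_{nt}')(v-c_t)+\op.
\]
\end{lem}

With $w_t=X_{nt}$, this gives, uniformly in $r<s$ and $\|v\|\leq R$,
\begin{equation}\label{eq:lin}
\Psi_n(r,s;v)=W_n(r,s)+\Delta_n(r,s)-J_n(r,s)v+\op.
\end{equation}

\begin{lem}\label{lem:loc}
Under Assumptions~\ref{ass:reg} and \ref{ass:err}, the quantities $W_n$, $\Delta_n$, $J_n$ and $J_n^{-1}$ are $\Op$ uniformly on $\Di$. For every $K$,
\[
\sup\big\{\|v\|\colon\|\Psi_n(r,s;v)\|\leq K\text{ for some }(r,s)\in\Di\big\}=\Op.
\]
Under $\mathcal H_1$, also $\sup_{\Di}\|\widehat v(r,s)\|=\Op$.
\end{lem}

\begin{lem}\label{lem:screen}
Under Assumption~\ref{ass:reg}, for fixed $0<r<s\leq1$,
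\[
\sup_{\gamma\in\Gamma_n}\Big\|n^{-1/2}\sum_{(r,s]}h_t(\gamma)\otimes X_{nt}\Big\|=\Op.
\]
\end{lem}

\begin{lem}\label{lem:q}
Under Assumption~\ref{ass:stab}, there are non-random $A_n$ with $A_n\Omega_nA_n'=I_p$ such that $n^{-1}\sum_t\|q_t-A_nX_{nt}\|^2=\op$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
(i) Lemma~\ref{lem:screen} with $(r,s)=(1/2,1)$, followed by Lemma~\ref{lem:loc}, gives the bound on $\Gamma_n$.

Zero is a subgradient at a minimizer, and subgradients are monotone. So for all unit vectors $u$ and all $\varepsilon>0$,
\[
u'\Psi_1(\widehat v_1+\varepsilon u)\leq0,\qquad u'\Psi_2(\widehat v_1,\widehat v_2+\varepsilon u)\leq0.
\]
Since $\widehat v=\Op$ uniformly, we may insert \eqref{eq:lin}. Taking suprema over $u$ yields
\[
\|W_n+\Delta_n-J_n\widehat v\|\leq2\varepsilon\|J_n\|+\op\quad\text{uniformly on }\Di.
\]
As $\varepsilon$ is arbitrary, the left-hand side is uniformly $\op$. Multiplying by $J_n^{-1}=\Op$ proves (i).

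(ii) Put $\oA=I_2\otimes A_n$. This matrix and its inverse are bounded. By \eqref{eq:exact}, $n^{-1}\sum_t\|q_t\|^2=p$, so Lemma~\ref{lem:lin} applies with $w_t=q_t$. On its right-hand side we may replace $q_t$ by $A_nX_{nt}$, by Lemma~\ref{lem:q} and the Cauchy--Schwarz inequality. For $\gamma=\gamma_0+\oD^{-1}v$, we obtain, uniformly in $s$ and $\|v\|\leq R$,
\begin{equation}\label{eq:S}
S_n(s;\gamma)=S_n^0(s)+\oA[\Delta_n(0,s)-J_n(0,s)v]+\op.
\end{equation}
Lemma~\ref{lem:q} and Lenglart's inequality give $S_n^0(s)=\oA W_n(0,s)+\op$ uniformly. Hence, by (i),
\[
S_n(s;\gamma)-S_n(r;\gamma)=\oA J_n(r,s)[\widehat v(r,s)-v]+\op.
\]
By Assumption~\ref{ass:lin}, $J_n(r,s)=(s-r)J_n(0,1)+\op$ uniformly. The claim follows with $H_n=\oA J_n(0,1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:equiv}]
Put $G_n=\partial S_n(\cdot\,;\gamma_0)$. By Theorem~\ref{thm:exp}, the functions
\[
H_n\oD(\widehat\gamma_n-\gamma_0)\qquad\text{and}\qquad\partial S_n(\cdot\,;\gamma)+H_n\oD(\gamma-\gamma_0),\quad\gamma\in\Gamma_n,
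\]
all lie within a common $\op$ distance of $G_n$ in the uniform norm. By \eqref{eq:inv}, with probability tending to one, $\U$ maps them to $\U_n$ and $\U(\partial S_n(\cdot\,;\gamma))$, respectively. It thus suffices to show that the oscillation of $\U$ on a ball of radius $\op$ around $G_n$ is $\op$.

Assumption~\ref{ass:stab} and monotonicity in $s$ give $n^{-1}\sum_{(0,s]}\|X_{nt}\|^2=s\operatorname{tr}\Omega_n+\op$ uniformly. So $\|\oA\Delta_n(r,s)\|\leq K(s-r)+\op$ uniformly. By \eqref{eq:S}, the process $S_n(\cdot\,;\gamma_0)$ is therefore tight, and each weak limit point is a standard Brownian motion plus a Lipschitz process. The proof of Corollary~\ref{cor:size} shows that $\U$ is almost surely continuous at the corresponding limit of $G_n$. The claim follows from the extended continuous mapping theorem, applied along subsequences.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
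(i) By shortening the intervals we may assume $r_i>0$. Define $\Psi_n$ with $c_t=0$. For every $\gamma$,
\[
n^{-1/2}\sum_{(r_i,s_i]}h_t(\gamma)\otimes X_{nt}=\Psi_n\big(r_i,s_i;\oD(\gamma-\gamma_n^{(i)})\big).
\]
Lemma~\ref{lem:loc} holds for any $\iota\in(0,1/2)$, and we use it with $\iota\leq\min_i(s_i-r_i)$. Together with Lemma~\ref{lem:screen}, it gives $\sup_{\gamma\in\Gamma_n}\|\oD(\gamma-\gamma_n^{(i)})\|=\Op$ for $i=1,2$. If $\Gamma_n\neq\emptyset$, the sum of these two suprema is at least $\|\oD(\gamma_n^{(1)}-\gamma_n^{(2)})\|$, which diverges. Hence $\P\{\Gamma_n\neq\emptyset\}\to0$.

(ii) Let $\Lambda$ be the likelihood ratio of the null law with coefficient $\gamma_0$ to the law under $\mathcal H_1$. Under the null and given the predictors, $\log\Lambda$ is $N(\varsigma^2/2,\varsigma^2)$, where $\varsigma^2=\sum_t\|y_t(0)\|^2=\Op$. So $\Lambda$ is tight under the null. For any test $\phi$ and any $K$,
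\[
\E_{\mathcal H_0}[1-\phi]\leq K\,\E_{\mathcal H_1}[1-\phi]+\P_{\mathcal H_0}\{\Lambda>K\}.
\]
Choose $K$ so that the last term is eventually below $(1-\nu)/2$. Then $\liminf_n\E_{\mathcal H_1}[1-\phi]\geq(1-\nu)/(2K)$.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:lin}--\ref{lem:q}}\label{app:lem}

The first two proofs use standard monotonicity arguments for regression scores \citep[see, e.g.,][]{Jur77}.

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
We work coordinatewise and split $w_t$ into positive and negative parts, so we may assume that $w_t$ is a nonnegative scalar. As $g_t$ is affine in $(\psi_{1t},\psi_{2t})$, it suffices to treat $\psi_t\in\{\psi_{1t},\psi_{2t}\}$. Let $k_t$ be $(f_t,0)'$ or $(f_t^\dagger,f_t^*)'$ accordingly. Put $\pi_t=n^{-1/2}\|X_{nt}\|$. Then $\max_t\pi_t=\op$, and $n^{-1/2}\sum_tw_t\pi_t=\Op$ by the Cauchy--Schwarz inequality.

We claim that for any $\mathcal F_{t-1}$-measurable $y_t$ with $\|y_t\|\leq K\pi_t$,
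\begin{equation}\label{eq:fixed}
\sup_s\Big|n^{-1/2}\sum_{(0,s]}w_t[\psi_t(y_t)-\psi_t(0)+k_t'y_t]\Big|=\op.
\end{equation}
By Assumption~\ref{ass:err}(i), the conditional means contribute at most $K\omega(K\max_t\pi_t)\,n^{-1/2}\sum_tw_t\pi_t=\op$. With $\mathbf i=(1,1)'$, monotonicity gives
\[
[\psi_t(y)-\psi_t(0)]^2\leq\psi_t(-\|y\|\mathbf i)-\psi_t(\|y\|\mathbf i).
\]
The right-hand side has conditional mean at most $K\|y\|$ for small $\|y\|$. So, with probability tending to one, the centered sum has predictable variation at most $K\max_t\pi_t\cdot n^{-1}\sum_tw_t^2=\op$. Lenglart's inequality proves \eqref{eq:fixed}.

Now cover $\{\|v\|\leq R\}$ by finitely many balls of radius $\varepsilon$. On the ball with center $v^\circ$,
\[
\psi_t(y_t(v^\circ)+\varepsilon\pi_t\mathbf i)\leq\psi_t(y_t(v))\leq\psi_t(y_t(v^\circ)-\varepsilon\pi_t\mathbf i).
\]
Apply \eqref{eq:fixed} to these finitely many bounds. Their linear terms differ from the one at $v$ by at most $K\varepsilon n^{-1/2}\sum_tw_t\pi_t$ in total. Letting $n\to\infty$ and then $\varepsilon\to0$ completes the proof.
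\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loc}]
The bounds on $J_n$ and $\Delta_n$ follow from Assumption~\ref{ass:reg}, and the bound on $W_n$ from Lenglart's inequality. The matrix $J_n(r,s)$ is block lower triangular, and its diagonal blocks increase with the interval $(r,s]$. Every interval of length at least $\iota$ contains one of finitely many fixed intervals. So by Assumption~\ref{ass:err}(ii), for each $\varepsilon>0$ there are $k_0,k_1>0$ with the following property. For large $n$, with probability at least $1-\varepsilon$, both diagonal blocks are at least $k_0I_p$ and $\|J_n\|+\|W_n+\Delta_n\|\leq k_1$ throughout $\Di$. This also bounds $J_n^{-1}$.

Put $R_1=(K+k_1+2)/k_0$ and $R_2=(K+k_1+k_1R_1+2)/k_0$. With probability tending to one, the remainder in \eqref{eq:lin} has norm at most one for $\|v\|\leq R_1+R_2$. On the intersection of the two events, for all unit vectors $u$ and all $\|v_1\|\leq R_1$,
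\[
-u'\Psi_1(R_1u)\geq K+1,\qquad-u'\Psi_2(v_1,R_2u)\geq K+1.
\]
By monotonicity of subgradients, these inequalities persist further out on each ray. Thus $\|\Psi_n(r,s;v)\|\leq K$ forces first $\|v_1\|\leq R_1$ and then $\|v_2\|\leq R_2$. The inequalities also show that the two convex objective functions increase strictly along rays beyond these radii. So $\widehat v$ obeys the same bounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:screen}]
Fix $j$ with $2^{-j}\leq r$. Since the hits are bounded,
\[
\Xi_j\leq V_{ijt}(\gamma)\leq K\sum_{l=1}^nX_{l-1}X_{l-1}'.
\]
By Assumption~\ref{ass:reg}, $(D_n^{-1}\Xi_jD_n^{-1})^{-1}=\Op$, and $D_n^{-1}V_{ijt}(\gamma)D_n^{-1}=\Op$ uniformly in $(i,t,\gamma)$. The right-hand side of \eqref{eq:screen} is therefore uniformly $\Op$. Hence
\[
\|D_n^{-1}M_{ijt}\|^2\leq\|D_n^{-1}V_{ijt}D_n^{-1}\|\,M_{ijt}'V_{ijt}^{-1}M_{ijt}=\Op
\]
uniformly in $i$, $t$ and $\gamma\in\Gamma_n$. Subtract the values at $t=\lfloor ns\rfloor$ and $t=\lfloor nr\rfloor$.
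\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:q}]
Let $\Lambda_n$ be the lower Cholesky factor of $n^{-1}D_n\Omega_nD_n$, and put $A_n=n^{-1/2}\Lambda_n^{-1}D_n$. Then $A_n\Omega_nA_n'=I_p$ and $X_t^\circ:=A_nX_{nt}=\Lambda_n^{-1}X_{t-1}$. Let $L_j^\circ$ be the Cholesky factor of the average of $X_t^\circ X_t^{\circ\prime}$ over the blocks before $j$. By uniqueness of Cholesky factors, $L_j=\Lambda_nL_j^\circ$. Hence $\widetilde X_t=(L_j^\circ)^{-1}X_t^\circ$ whenever $L_j^\circ$ is invertible. Define
\[
E_j(\lambda)=m_j^{-1}\sum_{t\in\mathcal I_j(\lambda)}X_t^\circ X_t^{\circ\prime}-\lambda I_p.
\]
By Assumption~\ref{ass:stab}, $N^{-1}\sum_j\|E_j(\lambda)\|=\op$.

Fix $\varepsilon\in(0,1/2)$, put $\lambda=1-\varepsilon$, and let $\rho\in(0,\varepsilon)$. Call block $j$ good if $\|E_j(\lambda)\|$, $\|E_j(1)\|$ and $\|(L_j^\circ)^{-1}-I_p\|$ are all at most $\rho$. For fixed $x>0$ and $j>xN+1$,
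\[
\|L_j^\circ L_j^{\circ\prime}-I_p\|\leq\frac{K}{xN}\sum_i\|E_i(1)\|=\op.
\]
Thus the proportion of bad blocks is $\op$. In any block, $\sum\|q_t\|^2=pm_j$ and $\sum\|X_t^\circ\|^2\leq pm_j(1+\|E_j(1)\|)$. So the bad blocks contribute $\op$ to $n^{-1}\sum_t\|q_t-X_t^\circ\|^2$.

If $\rho$ is small enough, every good block satisfies
\[
(1-2\varepsilon)m_jI_p\leq\sum_{t\in\mathcal I_j(\lambda)}\widetilde X_t\widetilde X_t'\leq m_jI_p.
\]
Once $p\ell\leq\varepsilon\min_jm_j$, it follows that $q_t=\widetilde X_t$ on $\mathcal I_j(\lambda)$. The sum of $\|q_t-X_t^\circ\|^2$ over these dates is at most $2p\rho^2m_j$. On the rest of the block, $\sum\|q_t\|^2\leq2\varepsilon pm_j$ by \eqref{eq:exact}, and $\sum\|X_t^\circ\|^2\leq(\varepsilon+2\rho)pm_j$. The good blocks therefore contribute at most $K\varepsilon$, and $\varepsilon$ is arbitrary.
\end{proof}

\section{Proof of Theorem~\ref{thm:imp}}\label{app:imp}

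We pass to a Gaussian limit experiment, as \citet{JM06} do for tests of predictability. We then show that the limiting test is a function of the predictor alone.

\begin{proof}
Let $(w,\chi)$ be the coordinate process on $C([0,1],\R^2\times\R)$, and let $\P_0$ be Wiener measure. Realize the data for every $n$ by
\[
x_t=\sqrt n\,\chi(t/n),\qquad(Y_t,Z_t)'=\sqrt n\,[w(t/n)-w((t-1)/n)]-(\Phi^{-1}(\alpha),\Phi^{-1}(\beta))'.
\]
For a step function $c=(c_1,\ldots,c_4)'$, put $d_c=(c_1+c_2\chi,\,c_3+c_4\chi)'$. Define $\P_c$ by its density
\[
L_c=\exp\Big\{\int_0^1d_c'\D w-\frac12\int_0^1\|d_c\|^2\D r\Big\}
\]
with respect to $\P_0$. Under $\P_c$, the process $\chi$ is a Brownian motion and, given $\chi$, the process $w$ is a Brownian motion with drift $d_c$.

The law $\P_{n,c}$ corresponds to the density $L_{n,c}$ obtained by using $c(t/n)$ and $\chi((t-1)/n)$ on each interval $((t-1)/n,t/n]$. We have $L_{n,c}\to L_c$ in probability, and $\E_0[L_{n,c}\mid\chi]=\E_0[L_c\mid\chi]=1$. By Scheff\'e's lemma, the convergence holds in $L^1(\P_0)$.

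Every subsequence of $(\phi_n)$ has a further subsequence that converges weak$^*$ in $L^\infty(\P_0)$ to a Borel function $\phi$ with values in $[0,1]$. Along it, $\E_{n,c}[\phi_n]\to\E_c[\phi]$ for all $c$. We show that $\phi$ is almost surely a function of $\chi$. Then $\E_c[\phi]=\E_0[\phi]=\nu$, which proves the theorem.

For $s\in(0,1)$, let $w^-$ and $\chi^-$ be the paths up to $s$, and let $w^+$ and $\chi^+$ be the increments after $s$. Put $\mathcal G_s=\sigma(w^-,\chi)$. For constant $c$, let $\phi_c(w^-,\chi)$ be the integral of $\phi$ over $w^+$, taken under the law of Brownian increments with drift $d_c$. This is a version of $\E_c[\phi\mid\mathcal G_s]$.

\emph{Step 1: For constant $c$, the variable $\phi_c-\E_c[\phi\mid\chi]$ is almost surely a function of $(w^-,\chi^-)$.}

Take $A=A(w^-,\chi^-)$ with $|A|\leq1/2$, and $B=B(\chi^+)$ with $|B|\leq1$ and $\E_0[B]=0$. Let $t_n=\lfloor ns\rfloor$ and define
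\[
A_n=\E_0[A\mid\mathcal F_{t_n}],\qquad\widetilde A_n=A_n-\E_0[L_{n,c}A_n\mid\chi],\qquad B_n=\E_0[B\mid x_t-x_{t-1},\ t_n<t\leq n].
\]
The term subtracted from $A_n$ is its $\P_{n,c}$-mean given the predictor path. This mean depends only on $x_0,\ldots,x_{t_n}$, so $\widetilde A_n$ is $\mathcal F_{t_n}$-measurable.

Consider the two measures with densities $1\pm\widetilde A_nB_n\geq0$ relative to $\P_{n,c}$. These densities have conditional mean one given the predictor path. So both measures are probability laws under which (a) holds. They agree with $\P_{n,c}$ on $\mathcal F_{t_n}$, because $B_n$ is centered and independent of $\mathcal F_{t_n}$. This gives (b) for $t\leq t_n$. For $t>t_n$, the densities are measurable with respect to $\mathcal F_{t-1}\vee\sigma(x_0,\ldots,x_n)$, and $(\epsilon_t,\delta_t)$ is $\P_{n,c}$-independent of this $\sigma$-field. So (b) holds for these $t$ as well. Both laws therefore belong to $\mathcal Q_n$.

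The rejection probabilities under the two laws are $\E_{n,c}[\phi_n]\pm\E_0[\phi_nL_{n,c}\widetilde A_nB_n]$. The hypotheses of the theorem force the second term to tend to zero. Approximating $A$ and $B$ by bounded continuous functionals shows that $A_n\to A$ and $B_n\to B$ in $L^2(\P_0)$. Hence $L_{n,c}\widetilde A_nB_n\to L_c(A-\E_c[A\mid\chi])B$ in $L^1(\P_0)$, and
\[
0=\E_c\big[\phi\,(A-\E_c[A\mid\chi])B\big]=\E_c\big[(\phi_c-\E_c[\phi\mid\chi])AB\big].
\]
Under $\P_c$, the path $\chi^+$ is independent of $(w^-,\chi^-)$. The products $AB$ therefore span a dense subspace of the orthogonal complement of $L^2(\sigma(w^-,\chi^-))$ in $L^2(\mathcal G_s)$. This proves Step~1.

\emph{Step 2: Let $u_i$ be the $i$-th unit vector in $\R^2$, and let $c^*$ be the constant with $d_{c^*}=u_i$. Then $\phi_{c^*}-\phi_0$ is almost surely a function of $\chi$.}

Put $\overline\phi_c=\phi_c-\E_0[\phi_c\mid\chi]$. The measures $\P_c$ and $\P_0$ are equivalent, and $w^-$, $\chi^-$ and $\chi^+$ are independent under $\P_0$. So by Step~1, $\overline\phi_c$ is almost surely a function of $(w^-,\chi^-)$.

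The total variation distance between the laws of two Brownian motions with non-random drifts is at most half the $L^2$ distance between the drifts. Thus, for constants $c$ and $\tilde c$, almost surely
\[
|\overline\phi_c-\overline\phi_{\tilde c}|^2\leq\int_s^1\|d_c(r)-d_{\tilde c}(r)\|^2\D r.
\]
Suppose that $\|d_c-d_{\tilde c}\|=|\chi-y|$ for some real $y$. Wiener measure has full support. So given $(w^-,\chi^-)$, the right-hand side is smaller than any prescribed $\varepsilon>0$ with positive probability. The left-hand side is determined by $(w^-,\chi^-)$, and it must therefore vanish.

Apply this to the drifts $0$ and $\chi u_i$, with $y=0$. Then apply it to $\chi u_i$ and $u_i$, with $y=1$. We obtain $\overline\phi_0=\overline\phi_{c^*}$, which proves Step~2.

\emph{Step 3: $\phi$ is a function of $\chi$.}

Under $\P_0$, the process $w$ is a Brownian motion independent of $\mathcal G_0=\sigma(\chi)$. By martingale representation,
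\[
m_s:=\E_0[\phi\mid\mathcal G_s]=m_0+\int_0^s\theta'\D w,\qquad\E_0\int_0^1\|\theta\|^2\D r\leq1.
\]
By Girsanov's theorem, $m_s-\int_0^s\theta_i\D r$ is a local martingale under $\P_{c^*}$. It is a martingale, because $L_{c^*}\in L^2(\P_0)$ implies $\E_{c^*}(\int_0^1\|\theta\|^2\D r)^{1/2}<\infty$.

By Step~2, the martingale $\E_{c^*}[\phi\mid\mathcal G_s]$ equals $m_s+k_s$, where $k_s$ is $\mathcal G_0$-measurable. So $k_s+\int_0^s\theta_i\D r$ is a $\P_{c^*}$-martingale. Subtracting its conditional mean given $\mathcal G_0$ shows that
\[
\int_0^s\big(\theta_i-\E_{c^*}[\theta_i\mid\chi]\big)\D r
\]
is a martingale too. It is continuous and of finite variation, hence zero. Thus, for $i=1,2$, the process $\theta_i$ is a function of time and $\chi$ only.

Under $\P_0$ and given $\chi$, the variable $\phi-m_0=\int_0^1\theta'\D w$ is then centered normal. It is also bounded, so it vanishes. Hence $\phi=m_0$ is a function of $\chi$.
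\end{proof}

\section{Proof of Proposition~\ref{prop:ar}}\label{app:ar}

\begin{proof}
Consider first the blocks with $\kappa_i<1$, and let $\kappa$ be the largest of these exponents. For some $k_0>0$ and all large $n$,
\begin{equation}\label{eq:decay}
\|R_{ni}^l\|\leq K\exp(-k_0ln^{-\kappa_i}),\qquad l\geq0.
\end{equation}
This is clear for $\kappa_i=0$. Otherwise, take $P>0$ with $C_i'P+PC_i=-I$. Then $R_{ni}'PR_{ni}\leq(1-2k_0n^{-\kappa_i})P$ for small $k_0$ and large $n$, which gives \eqref{eq:decay}.

Let $\zeta_t$ stack the vectors $\zeta_t^{(i)}=n^{-\kappa_i/2}\sum_{l\geq0}R_{ni}^lu_{t-l}^{(i)}=\sum_{l\geq0}\Pi_l^{(i)}\vartheta_{t-l}$. The coefficients $\Pi_l^{(i)}$ are convolutions of $n^{-\kappa_i/2}R_{ni}^l$ with rows of $F_l$. So \eqref{eq:decay} and $\sum_l\|F_l\|<\infty$ give
\[
\sup_l\|\Pi_l^{(i)}\|\leq Kn^{-\kappa_i/2},\qquad\sum_l\|\Pi_l^{(i)}\|\leq Kn^{\kappa_i/2},\qquad\sum_{l\geq L}\|\Pi_l^{(i)}\|=o(n^{\kappa_i/2}),
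\]
the last whenever $L/n^\kappa\to\infty$. In particular, $\sum_l\|\Pi_l^{(i)}\|^2\leq K$ and $\sum_{l\geq L}\|\Pi_l^{(i)}\|^2\to0$. Also, $\operatorname{Cov}(\zeta_t^{(i)},\zeta_t^{(j)})=O(n^{(\kappa_i-\kappa_j)/2})\to0$ for $i<j$.

The eigenvalues of $\operatorname{Var}(\zeta_t^{(i)})$ are bounded away from zero. For $\kappa_i=0$, this follows from $F_0=I_k$. For $\kappa_i>0$, the spectral density of $u_t^{(i)}$ is continuous and positive definite at zero. On the frequencies $|x|\leq n^{-\kappa_i}$ we have $\|I-R_{ni}e^{-\mathrm ix}\|\leq Kn^{-\kappa_i}$, so the spectral density of $\zeta_t^{(i)}$ is at least $K^{-1}n^{\kappa_i}I$ there. Integrating gives the bound. Hence, for large $n$, the matrix $\Sigma_n=\E[\overline\zeta_t\overline\zeta_t']$, where $\overline\zeta_t=(1,\zeta_t')'$, has eigenvalues bounded away from zero and infinity. It does not depend on $t$.

Next, $\|\zeta_t\|^2$ is uniformly integrable over $n$ and $t$. To see this, split $\vartheta_t$ into a truncated and conditionally centered part and a remainder. The first part contributes a variable with bounded fourth moment, by Burkholder's inequality. The second contributes a variable whose second moment is uniformly small when the truncation level is large.

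We now use a mixingale argument as in \citet{And88}. Let $m/n^\kappa\to\infty$, and choose $L$ with $L/n^\kappa\to\infty$ and $m/L\to\infty$. Let $\Theta_t$ be the conditional mean of $\overline\zeta_t\overline\zeta_t'$ given $(\vartheta_l)_{l\leq t-L}$. Since $\vartheta_t$ has constant conditional covariance, the tail bound on $\Pi_l^{(i)}$ gives $\sup_t\E\|\Theta_t-\Sigma_n\|\to0$. The differences $\overline\zeta_t\overline\zeta_t'-\Theta_t$ are uniformly integrable, and they are martingale differences along each residue class modulo $L$. After truncation at a level $K'$ and recentering, their average over $m$ consecutive dates has $L^1$ norm $O(K'\sqrt{L/m})$. The truncation error is uniformly small in $L^1$. Therefore
\begin{equation}\label{eq:lln}
\sup_{t_0}\E\Big\|\frac1m\sum_{t=t_0+1}^{t_0+m}\overline\zeta_t\overline\zeta_t'-\Sigma_n\Big\|\to0.
\end{equation}

The initial condition is negligible. Indeed, $n^{-\kappa_i/2}\xi_t^{(i)}-\zeta_t^{(i)}=R_{ni}^t(n^{-\kappa_i/2}\xi_0^{(i)}-\zeta_0^{(i)})$, and by \eqref{eq:decay} the sample average of its squared norm is $O_{\P}(n^{\kappa_i-1})=\op$. Adding the means $n^{-\kappa_i/2}\mu^{(i)}$ amounts to multiplication by a bounded unit lower triangular matrix $T_n$. Uniform integrability gives $\max_{t\leq n}\|\zeta_t\|=o_{\P}(\sqrt n)$. If $\kappa_d<1$, both assumptions now follow from \eqref{eq:lln} and the Cauchy--Schwarz inequality, with $\Omega_n=T_n\Sigma_nT_n'$.

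Finally, let $\kappa_d=1$, and put $\chi_n(s)=n^{-1/2}\xi^{(d)}_{\lfloor ns\rfloor}$. The process $n^{-1/2}\sum_{(0,s]}u_t^{(d)}$ converges to a Brownian motion $B$ with positive definite covariance. This follows from the martingale central limit theorem for the filter truncated at lag $L$. By Doob's inequality, the supremum of the remainder has $L^2$ norm at most $K\sum_{l>L}\|F_l\|$.

By the recursion \eqref{eq:ar} and Gronwall's inequality, $\chi_n$ is tight. Every weak limit point is continuous and satisfies
\[
\chi(s)=\chi(0)+C_d\int_0^s\chi(r)\D r+B(s).
\]
Almost surely, every $u'\chi$ with $u\neq0$ has positive quadratic variation on every interval. So $\int_r^s(1,\chi')'(1,\chi')\D x$ is almost surely positive definite.

By \eqref{eq:lln}, $n^{-1}\sum_{(r,s]}\zeta_t=\op$ for all fixed $r<s$. Approximating $\chi_n$ uniformly by step functions on a fine fixed grid then gives $n^{-1}\sum_{(r,s]}\zeta_t\chi_n'(t/n)=\op$. The normalized Gram matrix of $(1,\chi_n'(t/n),\zeta_t')'$ on $(r,s]$ is thus tight, and its weak limit points are block diagonal and almost surely positive definite. The means and initial conditions are handled as before. This proves Assumption~\ref{ass:reg}.
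\end{proof}

\end{document}
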